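# A short proof that one minimum cut solves the Chudak–Hochbaum scheduling relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak and Hochbaum gave a linear programming relaxation for minimizing the total weighted completion time of precedence-constrained jobs on one machine. They showed that a minimum cut in an associated network yields a half-integral solution whose value is a lower bound. We give a short proof of their theorem, for any partial order and any nonnegative processing times and weights. The same argument shows that this solution is optimal for the relaxation and that all extreme points are half-integral. The proof combines one observation about the arcs of the network with the classical devices of averaging and thresholding. It needs no case analysis and no external theorem.

*Keywords:* Scheduling; Precedence constraints; Half-integrality; Minimum cut

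## 1. Introduction

Jobs $1,\dots,n$ are to run on a single machine, one at a time and without preemption. Job $j$ has processing time $p_j\ge 0$ and weight $w_j\ge 0$. A strict partial order $\prec$ is given, and $i\prec j$ requires $i$ to finish before $j$ starts. We seek a sequence that minimizes $\sum_j w_jC_j$, where $C_j$ is the time at which $j$ finishes. This problem, $1|\mathrm{prec}|\sum w_jC_j$, is NP-hard [10].

Hall et al. [5] obtained a 2-approximation algorithm by rounding the solution of a linear program. Chudak and Hochbaum [3] replaced that program by a weakening of Potts' relaxation [12], called SLO, which they solved by a minimum cut.

The proof of their main result [3, Theorem 2.4] has two lemmas. One turns integral solutions into cuts. The other turns cuts into half-integral solutions by a three-case rule, whose verification is left to the reader. These lemmas give a lower bound on the integer version of SLO. For optimality in SLO itself, and for the half-integrality of its extreme points, the authors appeal to the theory of programs with two variables per inequality of Hochbaum et al. [7]. Another route is to rewrite the relaxation as a vertex cover problem, following Correa and Schulz [4], and then apply the results of Nemhauser and Trotter [11].

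In this paper we derive all of these conclusions from one observation. A cut of the network determines two 0–1 vectors. Half of the arcs impose the inequalities and costs of SLO on the first vector, and the other half impose them on the second. This one fact serves in both directions, and it handles fractional solutions as easily as integral ones. No auxiliary program is introduced, and neither duality nor any property of determinants is used.

The original argument is not long, and our gain is one of economy rather than of technique. The network and the solution attached to a cut are those of [3]. Averaging two copies of each variable comes from [7,11] and from roof duality [6]; Kolmogorov [9] describes it in general, with the same reflection that we use below. Rounding at a common random threshold is also standard (see [2]).

## 2. Solving the relaxation of $1|\mathrm{prec}|\sum w_jC_j$

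### 2.1. The relaxation of Chudak and Hochbaum

Two distinct jobs are *unrelated* if neither precedes the other in $\prec$. Let $V$ be the set of ordered pairs $ij$ of unrelated jobs. Call a vector $x\in\mathbb R^V$ *monotone* if

$$x_{ki}\le x_{kj}\qquad\text{whenever } i\prec j \text{ and } k \text{ is unrelated to both},\tag{1}$$

and put

$$f(x)=\sum_{ij\in V}p_iw_j\,x_{ij},\qquad C=\sum_j p_jw_j+\sum_{i\prec j}p_iw_j .$$

The relaxation is

$$(\mathsf{SLO})\qquad
\begin{aligned}
\text{Min}\quad & C+f(\delta)\\
\text{s.t.}\quad & \delta \text{ is monotone},\\
& \delta_{ij}+\delta_{ji}=1,\quad \delta_{ij}\ge 0\qquad\text{for all } ij\in V .
\end{aligned}$$

Requiring $\delta\in\{0,1\}^V$ gives the integer program ISLO. A feasible sequence defines a solution of ISLO, with $\delta_{ij}=1$ when $i$ runs before $j$, and the value of that solution is the cost of the sequence. (Our constant $C$ includes the term $\sum_j p_jw_j$, which is omitted in [3]. This does not affect the optimal solutions.)

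### 2.2. The network

The network $\mathcal N$ of [3] has node set $V\cup\{s,t\}$. We list its arcs in pairs:

- for each $ij\in V$, the arcs $ij\to t$ and $s\to ji$, both of capacity $p_iw_j/2$;
- for each $i\prec j$ and each $k$ unrelated to both, the arcs $ki\to kj$ and $jk\to ik$, both of infinite capacity.

We identify a cut with the vector $x\in\{0,1\}^V$ that marks the nodes of $V$ on the side of $s$. Its capacity $\operatorname{cap}(x)$ is the total capacity of the arcs leaving that side. The cut $x=0$ is finite, so every minimum cut is finite.

### 2.3. The new proof

Define the *reflection* $x^*$ of $x$ by $x^*_{ij}=1-x_{ji}$. In each pair of arcs above, the second arc does for $x^*$ what the first does for $x$.

**Lemma 2.1.** *A cut $x$ is finite if and only if $x$ and $x^*$ are both monotone. In that case $\operatorname{cap}(x)=\frac12\big(f(x)+f(x^*)\big)$.*

**Proof.** The arc $ki\to kj$ is cut exactly when $x_{ki}>x_{kj}$. The arc $jk\to ik$ is cut exactly when $x_{jk}>x_{ik}$, that is, when $x^*_{ki}>x^*_{kj}$. The arcs $ij\to t$ and $s\to ji$ contribute $\frac12p_iw_jx_{ij}$ and $\frac12p_iw_jx^*_{ij}$, respectively. □

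We can now prove the theorem of Chudak and Hochbaum, together with the two further claims that they draw from [7].

**Theorem 2.2.** *If $x$ is any minimum cut of $\mathcal N$, then $\bar\delta=\frac12(x+x^*)$ is a half-integral optimal solution of* SLO. *Its value, $C+\operatorname{cap}(x)$, is therefore a lower bound on the optimal value of* ISLO. *Moreover, every extreme point of* SLO *is half-integral.*

**Proof.** For any finite cut $y$, the vector $\frac12(y+y^*)$ has entries in $\{0,\frac12,1\}$, and its entries at $ij$ and $ji$ sum to 1. By Lemma 2.1 it is monotone, hence feasible, and its value is $C+\operatorname{cap}(y)$. This applies in particular to $y=x$.

Now let $\delta$ be any feasible solution of SLO. Draw $\theta$ uniformly from $(0,1)$, and define a cut $y$ by

$$y_{ij}=1\iff\delta_{ij}>\theta,\qquad\text{so that}\qquad y^*_{ij}=1\iff\delta_{ij}\ge1-\theta .$$

Both $y$ and $y^*$ arise by thresholding $\delta$, so both are monotone and both have expectation $\delta$. By Lemma 2.1, $y$ is finite and

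$$f(\bar\delta)=\operatorname{cap}(x)\le \mathbb E\,\operatorname{cap}(y)=f(\delta).$$

Thus $\bar\delta$ is optimal. Finally, $\delta=\mathbb E\,\frac12(y+y^*)$ is a convex combination of finitely many half-integral feasible solutions. If $\delta$ is an extreme point, it equals one of them. □

Note that the random threshold occurs only in the analysis. For the lower bound on ISLO alone it is not needed at all, since an integral solution satisfies $\delta^*=\delta$ and one simply takes $y=\delta$.

## 3. The 2-approximation algorithm

For completeness we derive the approximation guarantee of [3]. The rounding and its analysis are due to Hall et al. [5]. We compute directly the one consequence of Queyranne's inequalities [13] that they require.

Extend $\bar\delta$ to all pairs of jobs by setting $\bar\delta_{ij}=1$ if $i\preceq j$ and $\bar\delta_{ij}=0$ if $j\prec i$. Let $\bar C_j=\sum_k p_k\bar\delta_{kj}$. Then $\sum_jw_j\bar C_j=C+f(\bar\delta)$, which by Theorem 2.2 is at most the cost of an optimal sequence.

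**Corollary 3.1.** *Order the jobs by nondecreasing $\bar C_j$, breaking ties by a fixed linear extension of $\prec$. This sequence is feasible, and its cost is at most twice the optimum.*

**Proof.** Let $i\prec j$. If $k\preceq j$ then $\bar\delta_{kj}=1$, and if $i\prec k$ then $\bar\delta_{ki}=0$. Every other job $k$ is unrelated to both $i$ and $j$, so (1) applies. Hence $\bar\delta_{ki}\le\bar\delta_{kj}$ for all $k$. It follows that $\bar C_i\le\bar C_j$, and the sequence is feasible.

Let $A$ consist of $j$ and the jobs sequenced before it, so that $j$ finishes at time $P=\sum_{k\in A}p_k$. Since $\bar\delta_{kl}+\bar\delta_{lk}\ge1$ for all jobs $k$ and $l$,

$$P\,\bar C_j\ \ge\ \sum_{l\in A}p_l\bar C_l\ \ge\ \sum_{k,l\in A}p_kp_l\,\bar\delta_{kl}\ \ge\ \tfrac12P^2 .$$

Therefore $P\le2\bar C_j$, which also holds when $P=0$. Multiplying by $w_j$ and summing over $j$ completes the proof. □

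## 4. For further reading

Ambühl and Mastrolilli [1] answered a question from [3] by showing that ISLO has the same optimal value as the scheduling problem. Jäger and Warode [8] give a simple 2-approximation algorithm that does not solve SLO, and they survey the earlier ones.
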